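\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A sharp pooling inequality for the leaves of\\ Generalized Pareto regression trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A leaf of a Generalized Pareto regression tree fits one shape parameter to excesses whose scales and tail indices differ. We ask on which side of the average tail index this shape falls. For indices ranging over $[\gamma_-,\gamma_+]\subset(0,\infty)$, we prove that the population maximum likelihood shape is at least the average index, for all scales and all mixing proportions, if and only if $\gamma_+\le 1+2\gamma_-$. The condition holds whenever the conditional means are finite. The proof expresses the bias exactly as the expectation of a weighted square. The same condition is necessary and sufficient for the usual Wald upper bound to remain an asymptotically valid confidence bound for the average index, uniformly over heterogeneous samples. We also give a finite sample version that holds in all leaves simultaneously, and show that a single split can raise the shapes of both children by an arbitrary amount.
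\end{abstract}

\section{Introduction}

The Peaks over Threshold method models the excesses of a variable above a high threshold by a Generalized Pareto (GP) distribution, on the strength of the limit theorem of Balkema and de Haan \cite{BdH} and Pickands \cite{Pickands}. When covariates are available, Farkas, Heranval, Lopez and Thomas \cite{FHLT} partition the covariate space with the CART algorithm \cite{CART} and fit one GP distribution per leaf by maximum likelihood. Exceedances are scarce, so the pruned tree is small: their analysis of about 1100 French floods ends with six leaves. Each leaf therefore pools events with different scales and different tail indices, and reports a single shape. Is this shape at least the average tail index of the exceedances in the leaf?

It is well known that mixing can create heavy tails, since a Gamma mixture of exponential laws is a GP law \cite{MPW}. Mackay and Jonathan \cite{MJ} study by simulation the error of a single GP fit when the parameters vary with a covariate. Taleb and Douady \cite{TD} use a convexity argument to show that mixing tail exponents increases quantile contributions. Haxholli and Lorenzi \cite{HL} give conditions under which the limiting tail index of a mixture is the largest index of its components. Einmahl and He \cite{EH1,EH2} show that heterogeneity can generate empirical power laws, and prove asymptotic normality of the Hill estimator for very heterogeneous data. Daouia, Hachem and Stupfler \cite{DHS} have recently extended this theory. The target in these limit theorems is the index of the average distribution. The average of the indices is estimated by de Haan and Zhou \cite{dHZ}, who use local estimators and assume that the index varies continuously. The bias bound of \cite{FHLT} concerns the GP approximation and does not determine a sign. To our knowledge, the sign of the bias caused by pooling in a GP likelihood has not been established.

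We show that the answer depends on a sharp condition. When the indices lie in $[\gamma_-,\gamma_+]$, pooling never lowers the shape below the average index if and only if
\begin{equation}\label{eq:cond}
\gamma_+\le 1+2\gamma_- .
\end{equation}
The scales are arbitrary, no smoothness in the covariates is needed, and the pooled law need not be close to a GP law. Under \eqref{eq:cond}, the bound $\widehat\gamma+z_{1-\alpha}(1+\widehat\gamma)/\sqrt N$, designed for $N$ identically distributed excesses, keeps its asymptotic level under all such heterogeneity. When \eqref{eq:cond} fails, its worst-case coverage tends to zero. The fitted shape is not a concave functional of the distribution, so Jensen's inequality does not explain these results. They come from an exact identity for the mean of the influence function of the shape estimator under a different GP law.

Section \ref{sec:model} describes the model and the quantities attached to a leaf. Section \ref{sec:main} states the results, and Section \ref{sec:flood} discusses their meaning for the flood tree of \cite{FHLT}. The proofs are in the Appendix.

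\section{Generalized Pareto trees with heterogeneous leaves}\label{sec:model}

\subsection{Extreme value regression}

For $\theta=(\sigma,\gamma)\in(0,\infty)^2$, the law $\GP(\sigma,\gamma)$ has survival function $(1+\gamma z/\sigma)^{-1/\gamma}$ on $z>0$, and log-density
\[
\phi(z,\theta)=-\log\sigma-\Big(1+\frac1\gamma\Big)\log\Big(1+\frac{\gamma z}{\sigma}\Big).
\]
We write $\E_\theta$ for the expectation under this law. Let $Y$ be a response, $\X\in\mathcal X\subset\mathbb R^d$ a vector of covariates and $u(\cdot)$ a threshold function, possibly constant. Put $Z=Y-u(\X)$. An exceedance is an observation with $Z>0$. In GP regression, the law of $Z$ given $Z>0$ and $\X=\x$ is modeled as GP with parameter $\theta_0(\x)=(\sigma_0(\x),\gamma_0(\x))$.

\subsection{The parameters of a leaf}

A tree $T$ partitions $\mathcal X$ into leaves $\T_1,\dots,\T_K$, each of which is a box, that is, a product of intervals. Our results do not depend on how the tree is grown or pruned. For a leaf $\T$, let $\E_\T$ denote the expectation given $\{Z>0,\X\in\T\}$, an event assumed to have positive probability. Define
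\[
\theta^*_\T=(\sigma^*_\T,\gamma^*_\T)\in\arg\max_{\theta\in\Theta}\E_\T[\phi(Z,\theta)],
\qquad
\overline\gamma_\T=\E_\T[\gamma_0(\X)],
\]
where $\Theta$ is specified below. Given an i.i.d.\ sample $(Y_i,\X_i)_{i\le n}$, the estimator $\widehat\theta_\T$ maximizes the sum of $\phi(Z_i,\theta)$ over the exceedances in $\T$. Maximizers need not be unique, and our statements apply to each of them. We call $\gamma^*_\T-\overline\gamma_\T$ the \emph{pooling bias}.

\subsection{Comparison with other targets}

The number $\overline\gamma_\T$ is the best constant approximation of $\gamma_0$ on the leaf in mean square. It also governs the geometric mean of the conditional return levels: if $Q(p\mid\x)$ is the level exceeded with probability $p$ under $\GP(\theta_0(\x))$, then $\E_\T[\log Q(p\mid\X)]\sim\overline\gamma_\T\log(1/p)$ as $p\to0$. It differs from the limiting tail index of the pooled law, which is the target in \cite{HL,EH2,DHS} and governs the most extreme quantiles of the leaf as a whole. Our results compare the fit with the individual risks in the leaf.

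\section{Main results}\label{sec:main}

We first determine the sign of the pooling bias (Section \ref{sec:sign}) and its behavior as the tree grows (Section \ref{sec:grow}). We then turn to the estimator (Section \ref{sec:dev}) and to excesses that are only approximately GP (Section \ref{sec:approx}).

\subsection{Notations}

The following assumption is in force unless we say otherwise.

\begin{assum}\label{a:gp}
Given $\X=\x$ and $Z>0$, the excess $Z$ has law $\GP(\sigma_0(\x),\gamma_0(\x))$, where $0<\gamma_-\le\gamma_0(\x)\le\gamma_+<\infty$. Moreover, $\E_{\mathcal X}|\log\sigma_0(\X)|<\infty$.
\end{assum}

We take $\Theta=(0,\infty)\times[\gamma_{\min},\infty)$, for an arbitrary fixed $\gamma_{\min}\in(0,\gamma_-)$. Maximizers then exist by Lemma \ref{l:lik}. Unless stated otherwise, $C$ denotes a constant that depends only on $\gamma_{\min},\gamma_-,\gamma_+$, and may change from line to line. We write $a\wedge b=\min(a,b)$, and $y^+,y^-$ for the positive and negative parts of $y$. For $\theta=(\sigma,\gamma)$, put
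\[
\beta=\gamma/\sigma,\qquad U_\beta(z)=\log(1+\beta z),\qquad V_\beta(z)=\frac1{1+\beta z},
\]
and
\begin{equation}\label{eq:psi}
\Psi_\theta(z)=1+2\gamma+\Big(1+\frac1\gamma\Big)^2\Big\{U_\beta(z)-(1+2\gamma)\big(1-V_\beta(z)\big)\Big\}.
\end{equation}
The function $\Psi_\theta-\gamma$ is the classical influence function of the maximum likelihood estimator of the shape. The likelihood equations give
\begin{equation}\label{eq:self}
\gamma^*_\T\ge\E_\T[\Psi_{\theta^*_\T}(Z)],\quad\text{with equality if }\gamma^*_\T>\gamma_{\min},
\end{equation}
and likewise for the estimator; see Lemma \ref{l:lik}.

\subsection{The sign of the pooling bias}\label{sec:sign}

By \eqref{eq:self}, a component with parameter $\theta_0$ contributes $\E_{\theta_0}[\Psi_\theta(Z)]$ to the shape of a fit $\theta$. The next proposition computes this contribution, however far $\theta_0$ is from $\theta$.

\begin{proposition}\label{p:key}
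For $\theta=(\sigma,\gamma)$ and $\theta_0=(\sigma_0,\gamma_0)$ in $(0,\infty)^2$, let
\[
D(\theta,\theta_0)=\E_{\theta_0}[\Psi_\theta(Z)]-\gamma_0\wedge(1+2\gamma).
\]
Then $D(\theta,\theta_0)\ge0$, with equality if and only if $\theta=\theta_0$. If $\delta=1+2\gamma-\gamma_0\ge0$, then, with $R=(\sigma_0+\gamma_0Z)/(\sigma+\gamma Z)$,
\begin{equation}\label{eq:square}
D(\theta,\theta_0)=\Big(\delta+\frac{\gamma\sigma_0}{\sigma}\Big)\,
\E_{\theta_0}\left[\frac{\sigma}{\sigma+\gamma Z}\left(\frac{(1+\gamma)R-\delta}{\gamma R+\delta}\right)^2\right].
\end{equation}
\end{proposition}

Our main result follows by averaging over the leaf.

\begin{theorem}\label{t:main}
Under Assumption \ref{a:gp}, the following statements hold.
\begin{enumerate}
\item[(i)] In every leaf, $\gamma^*_\T\ge\gamma_-$ and
\begin{equation}\label{eq:clip}
\gamma^*_\T\ge\E_\T\big[\gamma_0(\X)\wedge(1+2\gamma^*_\T)\big].
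\end{equation}
\item[(ii)] Suppose that $\gamma_0\le1+2\overline\gamma_\T$ on $\T$, as is the case under \eqref{eq:cond}. Then
\begin{equation}\label{eq:bias}
\gamma^*_\T-\overline\gamma_\T=\E_\T\big[D(\theta^*_\T,\theta_0(\X))\big]\ge0,
\end{equation}
where $D$ is given by \eqref{eq:square}. The bias vanishes if and only if $\theta_0(\X)$ is almost surely constant among the exceedances in the leaf.
\item[(iii)] If $\gamma_+>1+2\gamma_-$, there is a mixture of two GP laws, with indices $\gamma_-$ and $\gamma_+$, for which every maximizer satisfies $\gamma^*_\T<\overline\gamma_\T$.
\end{enumerate}
\end{theorem}

The proofs are in Sections \ref{pf:key} and \ref{pf:main}. The form of \eqref{eq:cond} comes from the value $\Psi_\theta(0)=1+2\gamma$. A group of excesses with a very small scale contributes about $1+2\gamma$ to the fitted shape, whatever its own index. If that index is larger, the group is undercounted. Proposition \ref{p:key} shows that no component with index at most $1+2\gamma$ is undercounted, at any scale.

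\begin{remark}\label{r:neg}
Positivity of the indices is not essential. Let $Z$ be a mixture of GP laws with indices in $(-1,1]$. Let $\theta^*$, with $\gamma^*>-1$ of either sign, solve the likelihood equations and satisfy $1+\gamma^*Z/\sigma^*>0$ almost surely. Then $\gamma^*$ is at least the average index; see Section \ref{pf:main}. By part (iii), applied with $\gamma_-$ small, the endpoint $1$ cannot be increased. It is also the index at which the mean becomes infinite.
\end{remark}

\subsection{The bias along the growth of the tree}\label{sec:grow}

For a tree $T$, let $\theta^*_T(\x)=\theta^*_{\T_\ell}$ for $\x\in\T_\ell$. Measure its approximation error by
\[
\mathcal R(T)=\E_{\mathcal X}\Big[\big(\gamma^*_T(\X)-\gamma_0(\X)\big)^2+\log^2\frac{\sigma^*_T(\X)}{\sigma_0(\X)}\Big].
\]

\begin{corollary}\label{c:risk}
Assume \eqref{eq:cond} and $\sup\sigma_0\le\rho\inf\sigma_0$ for some $\rho<\infty$. There is a constant $C_\rho$, depending only on $\rho,\gamma_{\min},\gamma_-,\gamma_+$, such that every tree satisfies
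\[
C_\rho^{-1}\,\mathcal R(T)\le\E_{\mathcal X}[\gamma^*_T(\X)]-\E_{\mathcal X}[\gamma_0(\X)]\le C_\rho\,\mathcal R(T).
\]
\end{corollary}

Thus a sequence of trees recovers both parameter functions in mean square if and only if its average leaf shape converges to the true average. The proof (Section \ref{pf:risk}) also gives the expansion, as $\theta_0\to\theta$,
\begin{equation}\label{eq:local}
D(\theta,\theta_0)\sim\frac{(\gamma_0-\gamma)^2}{(1+\gamma)(1+2\gamma)}
+\frac{\{(1+\gamma)\log(\sigma_0/\sigma)+2(\gamma_0-\gamma)\}^2}{(1+2\gamma)(1+3\gamma)} .
\end{equation}

One might expect every split to lower the average shape. This fails even when the index is constant.

\begin{proposition}\label{p:simpson}
Let $a>\gamma_{\min}$, $\eta>0$ and $M<\infty$. There is a model with $\gamma_0\equiv a$ and three values of the scale, and a node $\T$ split into two equally likely children $\T'$ and $\T''$, such that
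\[
\gamma^*_\T\le a+\eta\qquad\text{and}\qquad\gamma^*_{\T'}\wedge\gamma^*_{\T''}\ge M .
\]
\end{proposition}

The proof is in Section \ref{pf:simpson}. In particular, the fitted shape is not concave on the set of GP mixtures.

\subsection{Deviation bounds and confidence bounds}\label{sec:dev}

We now give a finite sample form of Theorem \ref{t:main}. It covers trees that are grown, pruned and fitted on the same data. Let $k$ be the number of exceedances, $I_\T$ the set of indices of those in $\T$, and $N_\T=|I_\T|$.

\begin{theorem}\label{t:finite}
Let $0<\alpha\le1/2$ and
\[
\eta_\T=12(1+\gamma_+)\Big(1+\frac1{\gamma_{\min}}\Big)^2\sqrt{\frac{2d\log k+\log(2/\alpha)}{N_\T}} .
\]
Under Assumption \ref{a:gp}, with probability at least $1-\alpha$, every box $\T$ with $N_\T\ge1$ satisfies
\[
\widehat\gamma_\T\ge\frac1{N_\T}\sum_{i\in I_\T}\big\{\gamma_0(\X_i)\wedge(1+2\widehat\gamma_\T)\big\}-\eta_\T .
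\]
If \eqref{eq:cond} holds and $\eta_\T\le1$, this implies $\widehat\gamma_\T\ge N_\T^{-1}\sum_{i\in I_\T}\gamma_0(\X_i)-3\eta_\T$.
\end{theorem}

The bound does not involve the scales and needs no assumption on the Hessian of the likelihood. We have not optimized its constant. For a single leaf, chosen in advance or from a separate sample, the exact asymptotic constant can be found. Conditionally on the covariates, the excesses in such a leaf are independent GP variables with different parameters. Let $\Phi$ be the standard normal distribution function, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{t:wald}
Let $Z_i\sim\GP(s_i,a_i)$, $i\le N$, be independent. Let $\widehat\theta$ be a measurable maximizer of $\sum_i\phi(Z_i,\theta)$ over $\Theta$, and put $\overline a=N^{-1}\sum_ia_i$. For every $t\in\mathbb R$,
\[
\lim_{N\to\infty}\ \sup_{\substack{s_1,\dots,s_N>0\\ a_1,\dots,a_N\in[\gamma_-,\gamma_+]}}
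\Prob\left(\frac{\sqrt N(\widehat\gamma-\overline a)}{1+\widehat\gamma}\le t\right)=
\begin{cases}
\Phi(t)&\text{if }\gamma_+\le1+2\gamma_-,\\
1&\text{if }\gamma_+>1+2\gamma_-.
\end{cases}
\]
\end{theorem}

The smallest coverage probability of $\widehat\gamma+z_{1-\alpha}(1+\widehat\gamma)/\sqrt N$, as an upper bound for $\overline a$, therefore tends to $1-\alpha$ under \eqref{eq:cond} and to $0$ otherwise. No correction of the standard error is needed under \eqref{eq:cond}. Heterogeneity strong enough to change the limiting variance also creates an upward bias of larger order than $N^{-1/2}$. The two theorems are proved in Sections \ref{pf:finite} and \ref{pf:wald}.

\subsection{Approximately Generalized Pareto excesses}\label{sec:approx}

In Assumption \ref{a:gp}, we now replace the exact GP law by a law whose hazard rate $h(z\mid\x)$ satisfies, for some $\tau\in[0,1]$,
\begin{equation}\label{eq:haz}
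\big|\log\{(\sigma_0(\x)+\gamma_0(\x)z)\,h(z\mid\x)\}\big|\le\tau\qquad\text{for all }z>0\text{ and }\x.
\end{equation}
Suppose that the hazard rate $h_Y$ of $Y$ satisfies the von Mises condition $y\,h_Y(y\mid\x)\to1/\gamma_0(\x)$, uniformly in $\x$. Then \eqref{eq:haz} holds with $\sigma_0(\x)=\gamma_0(\x)u(\x)$, and $\tau\to0$ as $\inf u\to\infty$. For the Burr model of \cite[Section 4.1]{FHLT} with a constant threshold $u\ge1$, one can take $\tau=u^{-1/\gamma_+}$.

\begin{proposition}\label{p:approx}
Under \eqref{eq:haz}, the following statements hold.
\begin{enumerate}
\item[(i)] Inequality \eqref{eq:clip} holds with $C\tau$ subtracted from its right-hand side.
\item[(ii)] Given the covariates, the law of $N$ excesses is within total variation distance $\tau\sqrt{N/2}$ of their law in the exact model. Hence Theorem \ref{t:wald} remains true if $\sqrt N\tau\to0$.
\item[(iii)] If $\sigma_0/\gamma_0$ is constant on $\T$, then $\gamma^*_\T\ge\overline\gamma_\T-C\tau$, whether or not \eqref{eq:cond} holds.
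\end{enumerate}
\end{proposition}

The proof is in Section \ref{pf:approx}. Part (iii) describes a common threshold that lies in the Pareto regime of every component. A substantial negative bias is thus possible only if the threshold varies within the leaf, or is too low for that regime.

\section{The flood tree revisited}\label{sec:flood}

The inequalities above have no counterpart in the other direction when the scales are unrestricted. Let $\zeta$ be standard exponential, and let $G_r$ be an independent Gamma variable of shape $r$. Then $(\sigma/\gamma)\zeta/G_{1/\gamma}\sim\GP(\sigma,\gamma)$. For $0<a<\gamma$, the variable $G_{1/\gamma}$ has the law of $BG_{1/a}$, with $B\sim\mathrm{Beta}(1/\gamma,1/a-1/\gamma)$ independent of $G_{1/a}$. This classical factorization exhibits $\GP(\sigma,\gamma)$ as a mixture of the laws $\GP(a\sigma/(\gamma B),a)$. No diagnostic based on the pooled excesses alone can tell the two situations apart.

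In the flood tree of \cite[Table 3]{FHLT}, four leaves have shapes between $0.91$ and $1.00$, and the other two have shapes $0.24$ and $0.29$. The reported medians correspond to scales between about $1.1\times10^5$ and $9.2\times10^6$ euros, for a threshold of $10^5$ euros. The fitted scales are thus far from the relation $\sigma=\gamma u$, and the setting with free scales is the relevant one.

With $\gamma=1$ and $a=1/3$, the factorization gives $\Var(\log B)=5/4$. A leaf of shape one can therefore consist entirely of risks of index $1/3$, whose log-scales have standard deviation about $1.1$. We do not claim that this is what happens in the flood data. Under \eqref{eq:cond}, and up to sampling and approximation error, a small fitted shape shows that the average index is small. A shape close to one does not show that the individual risks are close to having infinite mean.

\section{Conclusion}

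The shape in a leaf is an upper bound on the average tail index, for all scales and proportions, exactly when $\gamma_+\le1+2\gamma_-$. The same condition decides whether the usual Wald upper bound survives heterogeneity. Theorem \ref{t:main} uses only that the fitted law is a mixture of GP laws. It therefore also applies to local likelihoods with fixed nonnegative weights, such as kernel weights, or forest weights \cite{GTE} computed from a separate sample. Our sampling results assume independent observations and positive indices, and we have not extended them to the indices of either sign in Remark \ref{r:neg}.

\appendix

\section{Proofs}

Throughout, $c=1+\gamma$ and $\kappa=1+2\gamma$, so that $c^2-\gamma^2=\kappa$ and $2c=1+\kappa$. We often drop the subscript $\T$. The survival function of $Z\sim\GP(s,a)$ is $s+az$ times its density. By Tonelli's theorem, every monotone $C^1$ function $g$ thus satisfies the Stein-type identity
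\begin{equation}\label{eq:stein}
\E[g(Z)]-g(0)=\E[(s+aZ)g'(Z)].
\end{equation}
We also write $Z=q(\zeta)$, where $\zeta$ is standard exponential and $q(y)=s(e^{ay}-1)/a$. For $0<a\le\gamma_+$,
\begin{equation}\label{eq:q}
0<(\log q)'(y)\le\gamma_++1/y,\qquad|\log(q(y)/s)|\le|\log y|+\gamma_+y .
\end{equation}

\subsection{Proof of Proposition \ref{p:key}}\label{pf:key}

By scaling, take $\sigma=1$. Write $\theta_0=(s,a)$, $\delta=\kappa-a$, $U=U_\gamma$ and $V=V_\gamma$. Applying \eqref{eq:stein} to $U$ gives $\E U=\gamma s\,\E V+a(1-\E V)$. Hence
\begin{equation}\label{eq:meanpsi}
\E\Psi_\theta=\kappa+\frac{c^2}{\gamma^2}\big\{\gamma s\,\E V-\delta(1-\E V)\big\}.
\end{equation}
If $\delta<0$, the term in braces is positive, so $D=\E\Psi_\theta-\kappa>0$.

Now let $\delta\ge0$, and put $p=\delta+\gamma s>0$. Subtracting $a$ from \eqref{eq:meanpsi} gives
\begin{equation}\label{eq:D1}
D=\frac{c^2}{\gamma^2}\,p\,\E V-\frac{\kappa\delta}{\gamma^2}.
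\end{equation}
Define
\[
w(z)=\gamma(s+az)+\delta(1+\gamma z)=p+\gamma\kappa z,
\]
\[
Q(z)=\frac{c(s+az)-\delta(1+\gamma z)}{w(z)},\qquad g(z)=\frac{p\kappa\delta}{\gamma^2w(z)} .
\]
Since $c+\gamma=\kappa$, we have $c/\gamma-Q=\kappa\delta(1+\gamma z)/(\gamma w)$. Therefore
\begin{align*}
pV\Big(\frac{c^2}{\gamma^2}-Q^2\Big)
&=g\Big\{2c-\frac{\kappa\delta(1+\gamma z)}{w}\Big\}\\
&=g\Big\{1+\frac{\kappa\gamma(s+az)}{w}\Big\}=g-(s+az)g' .
\end{align*}
By \eqref{eq:stein}, the last expression has expectation $g(0)=\kappa\delta/\gamma^2$. Comparison with \eqref{eq:D1} yields $D=p\,\E[VQ^2]$, which is \eqref{eq:square}. The numerator of $Q$ is $b_0+b_1z$, where
\begin{equation}\label{eq:b}
b_0=c(s-1)+a-\gamma,\qquad b_1=\kappa(a-\gamma).
\end{equation}
So $D=0$ if and only if $a=\gamma$ and $s=1$. \qed

\subsection{Proof of Theorem \ref{t:main} and Remark \ref{r:neg}}\label{pf:main}

(i) Conditioning on $\X$ in \eqref{eq:self} gives
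\begin{equation}\label{eq:dec}
\gamma^*\ge\E_\T[\gamma_0(\X)\wedge(1+2\gamma^*)]+\E_\T[D(\theta^*,\theta_0(\X))].
\end{equation}
As $D\ge0$, this proves \eqref{eq:clip}. In particular $\gamma^*\ge\gamma_-\wedge(1+2\gamma^*)$. Since $\gamma^*<1+2\gamma^*$, we get $\gamma^*\ge\gamma_->\gamma_{\min}$. Thus \eqref{eq:dec} is an equality.

(ii) Suppose that $r=(1+\gamma^*)/(1+\overline\gamma)<1$. The hypothesis $1+\gamma_0\le2(1+\overline\gamma)$ gives
\[
1+\gamma_0\wedge(1+2\gamma^*)=(1+\gamma_0)\wedge\{2r(1+\overline\gamma)\}\ge r(1+\gamma_0).
\]
The first expectation in \eqref{eq:dec} is then at least $\gamma^*$, so the second vanishes. Hence $\theta_0(\X)=\theta^*$ almost surely, which contradicts $r<1$. It follows that $\gamma^*\ge\overline\gamma$ and $\gamma_0\le1+2\gamma^*$, and \eqref{eq:dec} becomes \eqref{eq:bias}. If the bias is zero, then $\theta_0(\X)=\theta^*$ almost surely by Proposition \ref{p:key}. The converse holds because the GP family is identifiable.

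(iii) Let $\theta_1=(1,\gamma_-)$ and $\theta_2=(s,\gamma_+)$. As $s\to0$, dominated convergence gives $\E_{\theta_2}\Psi_{\theta_1}\to\Psi_{\theta_1}(0)=1+2\gamma_-$. Fix $s$ such that $\Delta=\gamma_+-\E_{\theta_2}\Psi_{\theta_1}>0$. Let $\theta^*_\omega$ be any maximizer for the mixture $(1-\omega)\GP(\theta_1)+\omega\GP(\theta_2)$.

By Lemma \ref{l:lik}, these maximizers lie in a fixed compact set. On that set the criterion converges uniformly to $\E_{\theta_1}\phi(Z,\cdot)$ as $\omega\to0$, so $\theta^*_\omega\to\theta_1$. For small $\omega$, the first order condition reads
\[
(1-\omega)\nabla\E_{\theta_1}\phi(Z,\theta^*_\omega)=-\omega\nabla\E_{\theta_2}\phi(Z,\theta^*_\omega).
\]
The Fisher information at $\theta_1$ is nonsingular, so $\theta^*_\omega-\theta_1=O(\omega)$. By Proposition \ref{p:key}, the smooth function $\theta\mapsto\E_{\theta_1}\Psi_\theta-\gamma_-$ has a local minimum, equal to zero, at $\theta_1$. The equality case of \eqref{eq:self} now gives
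\[
\gamma^*_\omega-\overline\gamma=(1-\omega)\big(\E_{\theta_1}\Psi_{\theta^*_\omega}-\gamma_-\big)+\omega\big(\E_{\theta_2}\Psi_{\theta^*_\omega}-\gamma_+\big)=-\omega\Delta+O(\omega^2).
\]
This is negative for small $\omega$, for every maximizer. \qed

\begin{proof}[Proof of Remark \ref{r:neg}]
Suppose first that $\gamma^*>0$. Every component has $\delta>0$, and \eqref{eq:stein} and the computation of Section \ref{pf:key} remain valid for $a\le0$. Thus $\gamma^*=\E\Psi_{\theta^*}\ge\E\gamma_0$.

If $\gamma^*<0$, the support condition forces $\gamma_0/\sigma_0\le\gamma^*/\sigma^*$ for almost every component. The likelihood equations then give
\[
\gamma^*=\E\log(1+\gamma^*Z/\sigma^*)\ge\E\log(1+\gamma_0Z/\sigma_0)=\E\gamma_0 .
\]

If $\gamma^*=0$, rescale so that $\sigma^*=1$. The equations are $\E Z=1$ and $\E Z^2=2$. So $\gamma_0<1/2$ almost surely, and the component means $\mu$ satisfy $\E\mu=1$ and $\E[\mu^2(1-\gamma_0)/(1-2\gamma_0)]=1$. By the Cauchy--Schwarz inequality,
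$1\le\E[(1-2\gamma_0)/(1-\gamma_0)]\le1-\E\gamma_0$.
\end{proof}

\subsection{Proof of Corollary \ref{c:risk}}\label{pf:risk}

Rescale so that $1\le\sigma_0\le\rho$. By \eqref{eq:q} and Lemma \ref{l:lik}, all the $\theta^*_\T$ lie in one compact set. The triples $(s,a,\gamma)=(\sigma_0(\x)/\sigma^*_\T,\gamma_0(\x),\gamma^*_\T)$ therefore lie in a compact subset of $\{(s,a,\gamma)\in(0,\infty)^3:a\le1+2\gamma\}$. By Section \ref{pf:key},
\[
D=p\,\E_{(s,a)}\left[\frac{(b_0+b_1Z)^2}{(1+\gamma Z)(p+\gamma\kappa Z)^2}\right].
\]
This is a positive definite quadratic form in $(b_0,b_1)$, whose matrix is continuous in $(s,a,\gamma)$. On the compact set it is comparable to $b_0^2+b_1^2$, and hence, by \eqref{eq:b}, to $(a-\gamma)^2+\log^2s$. Averaging \eqref{eq:bias} over the leaves proves the corollary.

At $(s,a)=(1,\gamma)$ we have $p=\kappa$ and $\E V^j=1/(1+j\gamma)$, so the form is
\[
\frac1\kappa\,\E[V^3(b_0+b_1Z)^2]=\frac{1}{\kappa(1+3\gamma)}\Big\{b_0^2+\frac{2b_0b_1}{\kappa}+\frac{2b_1^2}{c\kappa}\Big\}.
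\]
Substituting \eqref{eq:b} and completing the square gives \eqref{eq:local}. \qed

\subsection{Proof of Proposition \ref{p:simpson}}\label{pf:simpson}

For large $L$, put $L_1=L$, $L_2=L^4$ and $\omega_j=\frac34(\log L_j)/L_j$. Give child $j$ the law $(1-2\omega_j)\GP(1,a)+2\omega_j\GP(e^{-L_j},a)$. The parent has the average of these two laws. We let $L\to\infty$.

Use the coordinates $(v,\gamma)$ with $v=\log\beta$, and let $\lambda(v,\gamma)$ be the expected log-likelihood under $\GP(1,a)$. Under $\GP(e^{-L_j},a)$ it equals $\lambda(v-L_j,\gamma)+L_j$. By \eqref{eq:sandwich}, $\lambda(v,\gamma)=-\log\gamma-v^--v^+/\gamma+O(1)$, uniformly on $\Theta$. A mixture with weights $m_1,m_2$ on the two small scales, and $m=m_1+m_2$, thus has criterion
\begin{equation}\label{eq:crit}
-\log\gamma-(1-m)\Big(v^-+\frac{v^+}\gamma\Big)+\sum_jm_j\Big\{v\wedge L_j-\frac{(v-L_j)^+}{\gamma}\Big\}+O(1).
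\end{equation}

For child $j$, the value at $v=\gamma=L_j$ is $\frac12\log L_j+O(1)$, which tends to infinity. On $\{\gamma\le M\}$, \eqref{eq:crit} is bounded above as soon as $2\omega_j\le1/(1+M)$. So both children have $\gamma^*>M$ for large $L$.

For the parent, $m_j=\omega_j$, and we may assume $m\le1/2$. Its criterion converges to $\lambda$ uniformly on compact sets, so its maximum is at least $\max\lambda-o(1)$. For $v>0$, drop the terms $-(v-L_j)^+/\gamma$ and maximize over $\gamma$. This bounds \eqref{eq:crit} above by $f(v)+O(1)$, where
\[
f(v)=\omega_1(v\wedge L_1)+\omega_2(v\wedge L_2)-\log v .
\]
Fix $v_0>0$. The function $f$ is convex on $[v_0,L_1]$ and on $[L_1,L_2]$, and decreases after $L_2$. Moreover,
\[
f(v_0)=-\log v_0+o(1),\quad f(L_1)=-\tfrac14\log L+o(1),\quad f(L_2)=-\tfrac14\log L .
\]
For a large enough fixed $v_0$, every maximizer therefore has $v\le v_0$ when $L$ is large. On $\{v\le v_0\}$, \eqref{eq:crit} is at most $-\log\gamma-v^-/2+O(1)$. The maximizers thus stay in a compact set, and converge to the unique maximizer of $\lambda$, whose shape is $a$. \qed

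\subsection{Proof of Theorem \ref{t:finite}}\label{pf:finite}

For independent $Z_i\sim\GP(s_i,a_i)$, $i\le N$, with $a_i\in[\gamma_-,\gamma_+]$, write
\[
\G_Nf=\frac1{\sqrt N}\sum_i\{f(Z_i)-\E f(Z_i)\},\qquad
\overline D_N(\theta)=\frac1N\sum_iD(\theta,(s_i,a_i)).
\]
Lemma \ref{l:lik}, applied to the empirical measure, gives
\begin{equation}\label{eq:basic}
\widehat\gamma\ge\frac1N\sum_i\{a_i\wedge(1+2\widehat\gamma)\}+\overline D_N(\widehat\theta)+N^{-1/2}\G_N\Psi_{\widehat\theta},
\end{equation}
where the last term is the value at $\widehat\theta$ of the process
\begin{equation}\label{eq:proc}
\G_N\Psi_\theta=(1+1/\gamma)^2\{\G_NU_\beta+(1+2\gamma)\G_NV_\beta\}.
\end{equation}

Condition on the covariates and on which observations are exceedances. Boxes cut out at most $k^{2d}$ nonempty sets of exceedances. Let $x=2d\log k+\log(2/\alpha)\ge1$. Apply Lemma \ref{l:dev}, with the minus sign, to each such set of size $N\ge x$. The total probability of failure is at most $2k^{2d}e^{-x}=\alpha$.

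The first assertion is trivial if $N<x$ or $\widehat\gamma\ge\gamma_+$. Otherwise, outside the failure event, \eqref{eq:proc} gives
\[
-\G_N\Psi_{\widehat\theta}\le(1+1/\gamma_{\min})^2\{4.5(2+\gamma_+)+2.8(1+2\gamma_+)\}\sqrt x\le\sqrt N\,\eta_\T .
\]
The assertion follows from \eqref{eq:basic}, since $\overline D_N\ge0$.

If $\eta_\T\le1$, the inequality $\widehat\gamma\ge\{\gamma_-\wedge(1+2\widehat\gamma)\}-\eta_\T$ forces $\widehat\gamma\ge\gamma_--\eta_\T$. Under \eqref{eq:cond} we then have $1+2\widehat\gamma\ge\gamma_+-2\eta_\T$, which gives the second assertion. \qed

\subsection{Proof of Theorem \ref{t:wald}}\label{pf:wald}

\paragraph{Lower bounds.} Consider i.i.d.\ observations with $\E|\log Z|<\infty$. By Lemma \ref{l:lik} and the uniform law of large numbers on compact sets, the distance from $\widehat\theta$ to the compact set of population maximizers tends to zero almost surely.

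For a $\GP(1,\gamma_-)$ sample, $\widehat\theta$ is thus consistent, and $\sqrt N(\widehat\gamma-\gamma_-)$ is asymptotically normal with mean zero and variance $(1+\gamma_-)^2$ \cite{Smith}. So the limit inferior of the supremum is at least $\Phi(t)$.

If $\gamma_+>1+2\gamma_-$, draw the $(s_i,a_i)$ independently from the two-point law of Theorem \ref{t:main}(iii). Then $\limsup(\widehat\gamma-\overline a)<0$ almost surely, so the unconditional probability of the event in the theorem tends to one. The supremum is at least this probability.

\paragraph{Upper bound under \eqref{eq:cond}.} Let $A_N$ be the event in the theorem. Choose parameters $(s_i,a_i)$, depending on $N$, and a subsequence along which $\Prob(A_N)$ tends to the limit superior of the supremum. We may pass to further subsequences. Put
\[
W_N=\sup_\beta|\G_NU_\beta|+\sup_\beta|\G_NV_\beta|,\qquad A'_N=A_N\cap\{W_N\le N^{1/4}\}.
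\]
Lemma \ref{l:dev} gives $\E W_N\le C$, so $\Prob(A_N\setminus A'_N)\to0$.

\emph{Step 1: localization.} On $A'_N$ and for large $N$, we have $\widehat\gamma\le\gamma_++1$, and hence $|\G_N\Psi_{\widehat\theta}|\le CW_N$. As at the end of Section \ref{pf:finite}, \eqref{eq:basic} and \eqref{eq:cond} imply $(a_i-1-2\widehat\gamma)^+\le CW_N/\sqrt N$ for all $i$. Let $f_N$ be the fraction of indices with $a_i>1+2\widehat\gamma$. Using \eqref{eq:basic} again, we get on $A'_N$
\begin{equation}\label{eq:star}
t(1+\widehat\gamma)\ge\sqrt N(\widehat\gamma-\overline a)\ge\sqrt N\,\overline D_N(\widehat\theta)+\G_N\Psi_{\widehat\theta}-Cf_NW_N .
\end{equation}
Thus $\overline D_N(\widehat\theta)=O(N^{-1/4})$. Together with the first equation in \eqref{eq:lik}, this shows that, on $A'_N$ and for large $N$, $\widehat\theta$ belongs to the deterministic set
\[
S_N=\Big\{\theta\in\Theta:\ \gamma\le\gamma_++1,\ \ \overline D_N(\theta)+\Big|\frac1N\sum_i\E V_\beta(Z_i)-\frac1{1+\gamma}\Big|\le N^{-1/5}\Big\}.
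\]
If $S_N$ is empty infinitely often, then $\Prob(A_N)\to0$ and we are done.

\emph{Step 2: the sample is nearly homogeneous.} Otherwise pick $(\sigma_N,\gamma_N)\in S_N$, and rescale the observations so that $\sigma_N=1$. Let $\pi_N$ be the empirical measure of the pairs $(s_i,a_i)$ on the compact space $[0,\infty]\times[\gamma_-,\gamma_+]$. Along a subsequence, $\gamma_N\to\gamma_\infty$ and $\pi_N\to\pi$ weakly. Put $\theta_\infty=(1,\gamma_\infty)$.

The function $1\wedge D((1,\gamma),(s,a))$ extends continuously in $(\gamma,s,a)$ to $s\in\{0,\infty\}$, with value $1$ at $s=\infty$. Its integral against $\pi$ vanishes at $\gamma=\gamma_\infty$. By Proposition \ref{p:key}, $\pi$ is carried by $\{\theta_\infty\}\cup\{s=0\}$.

The function $\E_{(s,a)}V_\gamma(Z)$ also extends continuously, with value $1$ at $s=0$. With $\omega=\pi(s=0)$, the definition of $S_N$ gives
\[
\frac{1-\omega}{1+\gamma_\infty}+\omega=\frac1{1+\gamma_\infty}.
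\]
So $\omega=0$, and $\pi$ is the point mass at $\theta_\infty$.

Now take any other sequence $(\sigma'_N,\gamma'_N)\in S_N$. Along any subsequence with $\gamma'_N\to\gamma'$, the same argument shows that the empirical measure of the $(s_i/\sigma'_N,a_i)$ tends to the point mass at $(1,\gamma')$. This forces $\sigma'_N\to1$ and $\gamma'=\gamma_\infty$. Hence $\sup_{\theta\in S_N}\|\theta-\theta_\infty\|\to0$. Since $\gamma_\infty<1+2\gamma_\infty$, it also follows that $f_N\to0$ uniformly on $A'_N$.

\emph{Step 3: the central limit theorem.} The derivatives of $U_\beta$ and $V_\beta$ with respect to $\log\beta$ are bounded by one. Integrating in $\log\beta$ gives
\[
\E\sup_{|\log(\beta/\gamma_\infty)|\le r}|\G_N(U_\beta-U_{\gamma_\infty})|\le2r,
\]
and the same holds for $V$. By \eqref{eq:proc} and Step 2, $\sup_{\theta\in S_N}|\G_N\Psi_\theta-\G_N\Psi_{\theta_\infty}|\to0$ in probability. Since $\overline D_N\ge0$, \eqref{eq:star} shows that on $A'_N$
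\begin{equation}\label{eq:last}
\G_N\Psi_{\theta_\infty}\le t(1+\gamma_\infty)+o_\Prob(1).
\end{equation}

The function $\Psi_{\theta_\infty}$ is Lipschitz in $\log z$. By \eqref{eq:q}, its centered third absolute moment under $\GP(s,a)$ is bounded uniformly in $(s,a)$. Its variance is bounded and continuous in $(s,a)$. By Step 2 and Lyapunov's theorem, $\G_N\Psi_{\theta_\infty}$ is asymptotically normal with variance $\Var_{\theta_\infty}\Psi_{\theta_\infty}$.

Under $\GP(\theta)$ we have $U_\beta=\gamma\zeta$ and $V_\beta=e^{-\gamma\zeta}$. Thus
\[
\Var U_\beta=\gamma^2,\qquad\Cov(U_\beta,V_\beta)=-\frac{\gamma^2}{c^2},\qquad\Var V_\beta=\frac{\gamma^2}{\kappa c^2},
\]
and $\Var_\theta\Psi_\theta=(1+\gamma)^2$. Now \eqref{eq:last} gives $\limsup\Prob(A'_N)\le\Phi(t)$. \qed

\subsection{Proof of Proposition \ref{p:approx}}\label{pf:approx}

Given $\X=\x$, let $\zeta$ be the cumulative hazard evaluated at $Z$, which is standard exponential. Let $\widetilde Z=q(\zeta)\sim\GP(\theta_0(\x))$. By \eqref{eq:haz}, $q(e^{-\tau}\zeta)\le Z\le q(e^\tau\zeta)$. Then \eqref{eq:q} gives
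\[
\E_\T|\log(Z/\widetilde Z)|\le\tau+\gamma_+(e^\tau-1)\le C\tau .
\]
The functions $U_\beta$ and $V_\beta$ are $1$-Lipschitz in $\log z$. Replacing $Z$ by $\widetilde Z$ therefore changes their expectations by at most $C\tau$, uniformly in $\beta$. In (i) and (iii) we may assume $\gamma^*\le\gamma_+$.

(i) By \eqref{eq:self}, $\gamma^*\ge\E_\T\Psi_{\theta^*}(\widetilde Z)-C\tau$. Apply Proposition \ref{p:key}.

(ii) Let $r(z)$ be the ratio of the GP hazard rate to $h(z\mid\x)$. The Kullback--Leibler divergence of the true conditional law with respect to the GP law is
$\E[r(Z)-1-\log r(Z)]\le e^\tau-1-\tau\le\tau^2$. Sum over the observations and apply Pinsker's inequality.

(iii) Rescale so that $\sigma_0=\gamma_0$ on $\T$. It suffices to treat small $\tau$. Put $A=\E_\T U_{\beta^*}(\widetilde Z)$ and $B=\E_\T V_{\beta^*}(\widetilde Z)$. By \eqref{eq:lik},
\begin{equation}\label{eq:AB}
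A\le\gamma^*+C\tau,\qquad B\le\frac1{1+\gamma^*}+C\tau .
\end{equation}
Since $\E_\T U_1(\widetilde Z)=\overline\gamma$, monotonicity and concavity in $\beta$ give $A\ge(\beta^*\wedge1)\overline\gamma$. It remains to show that $\beta^*\ge1-C\tau$.

Suppose that $\beta^*<1$. The second inequality in \eqref{eq:AB} bounds $B$ away from one. Hence $\beta^*\ge\beta_0$, for a constant $\beta_0>0$. Under $\GP(s,a)$, identity \eqref{eq:stein} gives
\[
\E U_\beta=a+(\beta s-a)\E V_\beta,\qquad1-(1+a)\E V_\beta=(\beta s-a)\E V_\beta^2,
\]
and therefore
\[
(1+\E U_\beta)\,\E V_\beta=1+(a-\beta s)\Var V_\beta .
\]
For $s=a\in[\gamma_-,\gamma_+]$ and $\beta\in[\beta_0,1]$, the right-hand side is at least $1+(1-\beta)/C$, by compactness. The Cauchy--Schwarz inequality with respect to $\X$ then gives $(1+A)B\ge1+(1-\beta^*)/C$. But $(1+A)B\le1+C\tau$ by \eqref{eq:AB}. So $1-\beta^*\le C\tau$. \qed

\section{Technical lemmas}

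The form \eqref{eq:lik} of the likelihood equations is classical; see \cite{Grimshaw}.

\begin{lemma}\label{l:lik}
Let $Z>0$ satisfy $\E|\log Z|\le M$. The function $\theta\mapsto\E\phi(Z,\theta)$ attains its maximum on $\Theta$. All maximizers lie in a compact set that depends only on $M$ and $\gamma_{\min}$. Each maximizer satisfies
\begin{equation}\label{eq:lik}
\E V_\beta(Z)=\frac1{1+\gamma},\qquad\E U_\beta(Z)\le\gamma,\qquad\E\Psi_\theta(Z)\le\gamma,
\end{equation}
with equalities if $\gamma>\gamma_{\min}$.
\end{lemma}

\begin{proof}
We have $\phi=\log\beta-\log\gamma-(1+1/\gamma)U_\beta$. Put $y=\log(\beta z)$. Since $0\le\log(1+e^y)-y^+\le\log2$,
\begin{equation}\label{eq:sandwich}
-(1+1/\gamma)\log2\le\phi(z,\theta)+\log z+\log\gamma+y^-+y^+/\gamma\le0 .
\end{equation}
The criterion is thus at most $M-\log\gamma-(|\log\beta|-M)^+/(1+\gamma)$. Its value at $(\beta,\gamma)=(1,\gamma_{\min})$ is bounded below in terms of $M$ and $\gamma_{\min}$. As it is continuous, the first two claims follow.

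In the coordinates $(\log\beta,\gamma)$, its partial derivatives are
\[
\frac{1+\gamma}\gamma\Big(\E V_\beta-\frac1{1+\gamma}\Big)\qquad\text{and}\qquad\frac{\E U_\beta-\gamma}{\gamma^2}.
\]
At a maximizer the first vanishes. The second is nonpositive, and vanishes if $\gamma>\gamma_{\min}$. Substitution in \eqref{eq:psi} gives the statement on $\Psi_\theta$.
\end{proof}

The next lemma is uniform in the scales. It uses symmetrization, the Sudakov--Fernique comparison and standard concentration inequalities, for which we refer to \cite{BLM}, together with the martingale method of Yurinskii \cite{Yur}.

\begin{lemma}\label{l:dev}
Let $Z_i\sim\GP(s_i,a_i)$, $i\le N$, be independent, with $0<a_i\le\gamma_+$. Put $b=2+\gamma_+$. For either choice of sign, let $S_U=\sup_{\beta>0}(\pm\G_NU_\beta)$ and $S_V=\sup_{\beta>0}(\pm\G_NV_\beta)$. These variables are nonnegative, $\E S_U\le b\sqrt2$ and $\E S_V\le2$. For $1\le x\le N$,
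\[
\Prob(S_U>4.5\,b\sqrt x)\le e^{-x},\qquad\Prob(S_V>2.8\sqrt x)\le e^{-x}.
\]
\end{lemma}

\begin{proof}
Nonnegativity follows by letting $\beta\to0$. Let $\xi_i:(0,\infty)\to[0,L_i]$ be deterministic, continuous and nondecreasing, and let the $\varepsilon_i$ be independent random signs. We claim that
\begin{equation}\label{eq:mono}
\E\sup_\beta\sum_i\varepsilon_i\xi_i(\beta)\le\Big(\sum_iL_i^2\Big)^{1/2}.
\end{equation}
By Jensen's inequality, the left-hand side is at most $\sqrt{\pi/2}$ times the same expression with standard normal multipliers. Put $v(\beta)=\sum_i\xi_i(\beta)^2$. For $\beta<\beta'$,
\[
\sum_i\{\xi_i(\beta')-\xi_i(\beta)\}^2\le v(\beta')-v(\beta).
\]
The increments of the Gaussian process are thus dominated in $L^2$ by those of a Brownian motion at the times $v(\beta)$. By the Sudakov--Fernique inequality, its expected supremum is at most that of a Brownian motion on $[0,\sum_iL_i^2]$, namely $\sqrt{2/\pi}\,(\sum_iL_i^2)^{1/2}$. This proves \eqref{eq:mono}.

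Symmetrization and \eqref{eq:mono}, with $\xi_i(\beta)=1-V_\beta(Z_i)$, give $\E S_V\le2$. By the bounded differences inequality, $S_V\le2+\sqrt{x/2}\le2.8\sqrt x$ with probability at least $1-e^{-x}$.

For $S_U$, let $Z'_i$ be independent copies of the $Z_i$, and put $L_i=|\log(Z_i/Z'_i)|$. By \eqref{eq:q}, $L_i\le\gamma_+|\zeta_i-\zeta'_i|+|\log(\zeta_i/\zeta'_i)|$. The variable $|\zeta_i-\zeta'_i|$ is standard exponential, and
\[
\Prob(|\log(\zeta_i/\zeta'_i)|>y)=\frac2{1+e^y}\le e^{-y/2}.
\]
Minkowski's inequality gives $\E L_i^j\le j!\,b^j$ for all integers $j\ge1$.

The sign of $U_\beta(Z_i)-U_\beta(Z'_i)$ does not depend on $\beta$, and its absolute value increases from $0$ to $L_i$. Symmetrization by the $Z'_i$ and \eqref{eq:mono} thus give $\E S_U\le(N^{-1}\sum_i\E L_i^2)^{1/2}\le b\sqrt2$.

Replacing $Z_i$ by $Z'_i$ changes $\sqrt NS_U$ by at most $L_i$. The Doob martingale differences $d_i$ of $\sqrt NS_U$ therefore satisfy $|d_i|\le\E[L_i\mid Z_i]$. For $0<\lambda<1/b$,
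\[
\E[e^{\lambda d_i}\mid Z_1,\dots,Z_{i-1}]\le1+\sum_{j\ge2}(\lambda b)^j\le\exp\Big(\frac{\lambda^2b^2}{1-\lambda b}\Big).
\]
The resulting Bernstein bound shows that, with probability at least $1-e^{-x}$,
\[
S_U\le b\sqrt2+2b\sqrt x+bx/\sqrt N\le4.5\,b\sqrt x .\qedhere
\]
\end{proof}

\end{document}
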